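\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\Gh}{\widehat{G}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Gibbs samplers for localized covariances: exact rates,\\
non-Gaussian targets and the role of the spatial dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the deterministic-scan block Gibbs sampler converges when correlations, rather than conditional dependencies, have finite range.
For a Gaussian with block-tridiagonal covariance of condition number $\kappa$, Morzfeld, Tong and Marzouk bounded the relaxation time by $O(\kappa^4)$ sweeps.
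We compute all singular values and eigenvalues of the sweep.
Its contraction factor equals the largest squared partial correlation between neighboring blocks, and the worst-case relaxation time is exactly $(\kappa+1)^2/(4\kappa)$.
The reduction to two blocks does not require Gaussianity: for every one-dependent target, a sweep contracts relative entropy at least as fast as its worst pair of neighbors.
We deduce a dimension independent rate, linear in $\kappa$, for localized Metropolis-within-Gibbs on nonlinear inverse problems with bounded local misfits, without convexity, smoothness or weak coupling.
On two- and three-dimensional domains we show that the optimal exponent of $\kappa$ is $3/2$ and $2$, respectively.
\end{abstract}

\section{Introduction}
We study Markov chain Monte Carlo (MCMC) for a vector $x=(x_1,\dots,x_m)$ made of $m\ge2$ blocks of size $q$, so that its dimension is $n=mq$.
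The main targets are a Gaussian $p_0=\cN(\bfm,C)$ and posterior distributions
\begin{equation}\label{eq:post}
\pi(x)\propto p_0(x)\exp\Big(-\sum_{j=1}^m H_j(x)\Big),
\end{equation}
in which each data misfit $H_j$ involves a few adjacent blocks.
We write $\Omega=C^{-1}$, and $\kappa$ is the condition number of $C$.
On a one-dimensional domain, the Gaussian can be local in two ways:
\begin{enumerate}[(i)]
\item $C$ is block-tridiagonal, so that distant blocks are independent;
\item $\Omega$ is block-tridiagonal, so that distant blocks are conditionally independent.
\end{enumerate}
Covariance localization produces case (i), and this case is our main subject.

Morzfeld, Tong and Marzouk \cite[Theorems 3.1 and 3.2]{MTM} proved that the mean square error of the Gibbs sampler for $p_0$ decays like $\beta^k$ in the number $k$ of sweeps, where
\begin{equation}\label{eq:old}
\frac{\beta}{1-\beta}\le 2\kappa^2(\kappa-1)^2\quad\text{in case (i)},\qquad
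\frac{\beta}{1-\beta}\le \frac{(\kappa-1)^2}{\kappa}\quad\text{in case (ii)}.
\end{equation}
They also proposed a localized Metropolis-within-Gibbs sampler (l-MwG) for \eqref{eq:post}.
They left open both its dimension independence and the treatment of other sparsity patterns.

Later work relies on convexity or on conditional independence.
MALA-within-Gibbs has a dimension independent rate under sparse conditional structure and block-wise log-concavity \cite{TMM}.
For smooth, strongly log-concave targets, random scans relax in $O(\kappa m)$ updates \cite{ALZ,SZ}.
For deterministic scans, the isoperimetric bounds of \cite{GDK} and comparisons with the random scan (see, e.g., \cite{Kwon}) lose powers of the dimension.
Blanca and Rafid \cite{BR} avoid this loss on finite state spaces, provided that each update commutes with all but a bounded number of the others.
In case (i), however, $\Omega$ is typically full and no two updates commute.
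General spectral bounds for the Gauss--Seidel iteration do apply to full matrices, but they grow with the dimension \cite{Oswald,SY,YD}.
We know of no earlier dimension independent improvement of the first bound in \eqref{eq:old}.

We address four questions:
\begin{enumerate}[(a)]
\item What is the true contraction factor in case (i) (Section~\ref{sec:exact})?
\item Does the answer depend on the target being Gaussian (Section~\ref{sec:onedep})?
\item Is l-MwG dimension independent for nonlinear problems (Section~\ref{sec:mwg})?
\item What changes on two- and three-dimensional domains (Section~\ref{sec:lattice})?
\end{enumerate}
Section~\ref{sec:setup} fixes notation.
Section~\ref{sec:disc} discusses the assumptions, Section~\ref{sec:ex} works through three examples, and Section~\ref{sec:sum} concludes.
The theorems are proved in the appendices.

\section{Sweeps and their contraction factors}\label{sec:setup}
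Let $P_j$ be a Markov kernel that changes only $x_j$ and preserves the target.
For the Gibbs sampler, $P_j$ redraws $x_j$ from its conditional distribution given all other blocks.
A \emph{sweep} $P=P_1\cdots P_m$ updates the blocks in the order $1,\dots,m$, and $x^k$ is the state after $k$ sweeps.
We write $A_{i,j}$ for the $q\times q$ blocks of a matrix, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\KL$ for relative entropy.

Split $\Omega=L+D+U$ into its strictly lower, diagonal and strictly upper block parts.
A Gibbs sweep for $p_0$ multiplies $x-\bfm$ by the Gauss--Seidel operator $G$ and adds independent centered Gaussian noise; see, e.g., \cite{GS,RS}. Here
\[
G=-(D+L)^{-1}U,\qquad\text{and we set}\qquad
\Gh=C^{-1/2}GC^{1/2},\qquad \beta=\|\Gh\|^2,\qquad \tau=\frac1{1-\beta}.
\]
We call $\beta$ the \emph{contraction factor} and $\tau$ the \emph{relaxation time}.
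This $\beta$ is the quantity that is estimated in \cite{MTM} to obtain \eqref{eq:old}.
As in that paper, we can drive a stationary chain $z^k\sim p_0$ with the same noise as $x^k$.
Then $x^k-z^k=G^k(x^0-z^0)$, and so
\begin{equation}\label{eq:coupling}
\E\|C^{-1/2}(x^k-z^k)\|^2\le\beta^k\big(n+\|C^{-1/2}(x^0-\bfm)\|^2\big).
\end{equation}
Conversely, by Jensen's inequality, the left side is at least $\|\Gh^kC^{-1/2}(x^0-\bfm)\|^2$ under every coupling.

\section{Convergence rates for localized covariances}

\subsection{The exact rate for Gaussian targets}\label{sec:exact}
Up to sign, the partial correlations between neighboring blocks are given by
\[
\Gamma_j=\Omega_{j,j}^{-1/2}\,\Omega_{j,j+1}\,\Omega_{j+1,j+1}^{-1/2},\qquad j=1,\dots,m-1.
\]
In case (i) these matrices determine the rate, even though every update may depend on every other block.

\begin{thm}\label{thm:exact}
Consider the Gibbs sampler for $\cN(\bfm,C)$.
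\begin{enumerate}[a)]
\item Suppose $C$ is block-tridiagonal.
Counted with multiplicity, the singular values of $\Gh$ are those of $\Gamma_1,\dots,\Gamma_{m-1}$ together with $q$ zeros, and the eigenvalues of $G$ are the squares of these numbers.
In particular,
\[
\beta=\max_j\|\Gamma_j\|^2,\qquad \beta^{2k}\le\|\Gh^k\|^2\le\beta^k\quad(k\ge1).
\]
\item If $C$ or $\Omega$ is block-tridiagonal, then
\begin{equation}\label{eq:new}
\beta\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\qquad\text{that is,}\qquad
\tau\le\frac{(\kappa+1)^2}{4\kappa}.
\end{equation}
In both classes, equality is attained for every $m\ge2$, $q\ge1$ and $\kappa\ge1$.
\end{enumerate}
\end{thm}

Inequality \eqref{eq:new} reads $\beta/(1-\beta)\le(\kappa-1)^2/(4\kappa)$.
It therefore improves the two bounds in \eqref{eq:old} by the factors $8\kappa^3$ and $4$.
Part a) shows in addition that, for each individual $C$, the exponent $k$ in \eqref{eq:coupling} is correct up to a factor of two.
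In case (ii), the corresponding bound on the spectral radius of $G$ follows from Young's theory \cite{Young}.
The estimate \eqref{eq:coupling} needs a bound on the norm.

\subsection{One-dependent targets}\label{sec:onedep}
Now let the blocks take values in arbitrary standard Borel spaces.
A distribution $\pi$ is \emph{one-dependent} if $(x_i)_{i<j}$ and $(x_i)_{i>j}$ are independent for each $j$.
For Gaussians this is case (i).
Any process $x_j=f_j(\xi_{j-1},\xi_j)$ with independent $\xi_j$ is one-dependent.

Let $\omega$ be a value of all blocks other than $x_j$ and $x_{j+1}$.
Write $\pi^\omega_j$ and $\pi^\omega_{j+1}$ for the laws of these two blocks given $\omega$.
Write $Q^\omega_j(x_{j+1},\cdot)$ for the law of $x_j$ given $x_{j+1}$ and $\omega$.

\begin{thm}\label{thm:onedep}
Suppose $\pi$ is one-dependent, and $\eta\in[0,1]$ satisfies
\begin{equation}\label{eq:pair}
\KL(\nu Q_j^\omega\,|\,\pi_j^\omega)\le\eta\,\KL(\nu\,|\,\pi_{j+1}^\omega)
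\end{equation}
for every $j<m$, almost every $\omega$ and every distribution $\nu$.
Then the Gibbs sweep satisfies
\begin{equation}\label{eq:ent}
\KL(\mu P\,|\,\pi)\le\eta\,\KL(\mu\,|\,\pi)
\end{equation}
for every $\mu$ with $\KL(\mu|\pi)<\infty$.
For every Gaussian with block-tridiagonal covariance, \eqref{eq:pair} holds with $\eta=\beta$, and \eqref{eq:ent} fails for all smaller constants.
\end{thm}

Thus nothing is lost in passing from two blocks to $m$ blocks, however close $\eta$ is to one.
For instance, suppose each block takes $s$ values and all full conditional probabilities are at least $\delta$.
Then $Q_j^\omega$ is a mixture that gives weight $s\delta$ to a uniform draw.
By joint convexity of $\KL$ and data processing, we may take $\eta=1-s\delta$.

\subsection{Metropolis-within-Gibbs for nonlinear problems}\label{sec:mwg}
The posterior \eqref{eq:post} is in general neither one-dependent nor Markov.
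The l-MwG update of block $j$ proposes $x'$ by redrawing $x_j$ from the conditional distribution of the prior.
It accepts with probability $\min\{1,\exp(\sum_l H_l(x)-\sum_lH_l(x'))\}$.

\begin{thm}\label{thm:mwg}
Suppose $C$ is block-tridiagonal, and let $\tau\le(\kappa+1)^2/(4\kappa)$ be the relaxation time of the Gibbs sampler for the prior.
Suppose each $H_j$ is a measurable function of the blocks $x_i$ with $j\le i\le j+r$, and $0\le H_j\le b$.
Let $P$ be the l-MwG sweep or the Gibbs sweep for \eqref{eq:post}.
There is a constant $c>0$, depending only on $b$ and $r$, such that
\[
\KL(\mu P\,|\,\pi)\le\Big(1-\frac c\tau\Big)\KL(\mu\,|\,\pi)
\]
for every $\mu$ with $\KL(\mu|\pi)<\infty$.
In particular, a chain started from the prior satisfies
\[
\|p_0P^k-\pi\|_{\mathrm{TV}}^2\le \tfrac12\,mb\,e^{-ck/\tau}.
\]
\end{thm}

For fixed $b$ and $r$, accuracy $\varepsilon$ is reached after $O(\kappa\log(m/\varepsilon))$ sweeps, uniformly in the block size.
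The misfits may be discontinuous, $b$ need not be small, and the posterior may have exponentially many modes.
That one-dimensional systems with bounded interactions relax quickly is a familiar principle for continuous-time reversible dynamics; see, e.g., \cite{Zeg}.
Our proof adapts the overlapping-interval recursion from that theory \cite{Cesi,DPP}.
The new step is to run the recursion on the entropy lost during an ordered sweep, so that the updates need not commute.

\subsection{Two- and three-dimensional domains}\label{sec:lattice}
Let the blocks be indexed by a finite box in $\Z^d$ and updated in lexicographic order.
We call $C$ \emph{localized} if $C_{a,a'}=0$ whenever $|a-a'|_\infty>1$.
Any covariance of finite range has this form when the blocks are cubes whose side is at least the range.

\begin{thm}\label{thm:lattice}
Consider the Gibbs sampler for $\cN(\bfm,C)$ with $C$ localized.
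\begin{enumerate}[a)]
\item For every box and every block size,
\[
\tau\le1+5\kappa^{3/2}\quad(d=2),\qquad \tau\le10\kappa^2\quad(d=3).
\]
\item There is an absolute constant $c>0$ with the following property.
For every sufficiently large $\kappa$ there is a localized $C$, with $q=1$ and condition number at most $\kappa$, for which the spectral radius $\rho(G)$ satisfies
\[
\tau\ge\frac1{1-\rho(G)^2}\ge
\begin{cases}c\,\kappa^{3/2},&d=2,\\ c\,\kappa^2/\log\kappa,&d=3.\end{cases}
\]
\end{enumerate}
\end{thm}

The optimal exponent of $\kappa$ is therefore $(d+1)/2$ for $d=1,2,3$.
Since part b) concerns the spectral radius, the slow convergence persists for all time and in every norm.

\section{Discussion of assumptions}\label{sec:disc}
\subsection{Localizing the covariance or the precision}
On a line, cases (i) and (ii) have the same worst-case contraction factor.
This is no longer true for $d=2,3$.
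A localized precision matrix gives $\tau\le1+3^d\kappa$ (see the end of Appendix~\ref{app:gauss}), and the random scan relaxes in $O(\kappa m)$ updates for every Gaussian \cite{ALZ}.
By Theorem~\ref{thm:lattice}, the lexicographic scan with a localized covariance can be slower than both by a power of $\kappa$.
Taking entire rows ($d=2$) or planes ($d=3$) as blocks restores \eqref{eq:new}, at a higher cost per update.

\subsection{Limitations}
Our bounds count sweeps, not arithmetic operations, and they refer to the stated update orders.
Theorem~\ref{thm:mwg} covers priors of type (i) only.
Its constant deteriorates rapidly as $b$ and $r$ grow, and we have not optimized it.
For $d=3$, a factor $\log\kappa$ separates our upper and lower bounds.

\section{Illustrations}\label{sec:ex}
\subsection{Example 1: a tridiagonal covariance}
Let $q=1$, let $n$ be even, and let $C$ have $2$ on the diagonal and $-1$ on the two adjacent diagonals.
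This is the prior of Example~3 in \cite{MTM}.
Here $\Omega_{i,j}=i(n+1-j)/(n+1)$ for $i\le j$, so Theorem~\ref{thm:exact} gives
\[
1-\Gamma_j^2=\frac{n+1}{(j+1)(n+1-j)},\qquad \tau=\frac{(n+2)^2}{4(n+1)}.
\]
The relaxation time is about $n/4$.
Since $\kappa$ is of order $n^2$, the bound \eqref{eq:old} is of order $n^8$.

\subsection{Example 2: saturating sensors}
Suppose $y_j=h_j(x_j,\dots,x_{j+r})+v_j$, where $|h_j|\le1$ and the $v_j$ are independent Laplace variables of scale $\sigma$.
After subtracting a constant, the misfit $|y_j-h_j|/\sigma$ lies in $[0,2/\sigma]$.
Theorem~\ref{thm:mwg} then applies with one constant for all data and all such $h_j$.
With Gaussian noise, it applies uniformly over data in a bounded range.

\subsection{Example 3: unbounded misfits}
For l-MwG, boundedness cannot simply be dropped from Theorem~\ref{thm:mwg}, even in a linear problem.
Take the prior of Example~1 with $n=4$ and mean zero, and let $H_j=x_j^2/2$.
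At $x=(t,t,t,t)$, all four conditional means of the prior equal $-3t/2$.
Hence the probability that all four proposals are rejected tends to one as $t\to\infty$, uniformly on the unit ball $B_t$ around this point.
For $\mu_t=\pi(\cdot\,|B_t)$ we have $\KL(\mu_t|\pi)=-\log\pi(B_t)\to\infty$.
Data processing with the indicator of $B_t$ gives
\[
\KL(\mu_tP|\pi)\ge(\mu_tP)(B_t)\,\KL(\mu_t|\pi)-\log2,
\]
so no contraction factor below one is possible.

\section{Summary and conclusions}\label{sec:sum}
When dependence has finite range on a line, the contraction of a Gibbs sweep is controlled by pairs of neighboring blocks.
For Gaussians this gives the exact contraction factor and replaces the bound $O(\kappa^4)$ by the optimal $(\kappa+1)^2/(4\kappa)$.
Bounded local misfits change the guaranteed relaxation time by a factor that is independent of the dimension and of the prior.
In the plane and in space the Gaussian rate remains dimension independent, with optimal exponents $3/2$ and $2$.
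We have not treated nonlinear problems on such domains.

\appendix
\section{Convergence rates for Gaussian targets}\label{app:gauss}

\subsection{Review of the Gauss--Seidel norm identity}
The following lemma is a matrix form of the identity of Xu and Zikatanov \cite{XZ}.
We include the proof because we need all singular values.

\begin{lem}\label{lem:xz}
Let $R$ be a square matrix with $RR^T=C$.
The singular values $s$ of $\Gh$ are less than one, and the numbers $s^2/(1-s^2)$ are the squared singular values of $D^{-1/2}LR$.
In particular,
\[
\tau-1=\|D^{-1/2}LR\|^2=\sup_{v\neq0}\frac{\|D^{-1/2}Lv\|^2}{v^T\Omega v}.
\]
\end{lem}
\begin{proof}
Make the invertible substitution $e=C(D+L)v$.
Since $G=I-(D+L)^{-1}\Omega$, we get $Ge=e-v=-CUv$. Therefore
\[
(Ge)^T\Omega(Ge)=v^TLCUv,\qquad
e^T\Omega e=v^T(\Omega-L)C(\Omega-U)v=v^T(D+LCU)v.
\]
The numbers $s^2$ are thus the generalized eigenvalues of the pair $(LCU,\,D+LCU)$.
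It follows that $s<1$ and that the numbers $s^2/(1-s^2)$ are the eigenvalues of $D^{-1/2}LRR^TL^TD^{-1/2}$.
\end{proof}

\subsection{Gauss--Seidel with a sparse inverse}
From now on, $R$ is the lower triangular Cholesky factor of $C$, so that $\Omega R=R^{-T}$ is upper triangular.
Let $\Pi_j$ be the coordinate projection onto the blocks that precede $j$.
Then $(Lv)_j=(\Omega\Pi_jv)_j$.
If $C$ is block-tridiagonal, then $R$ is block-bidiagonal, and we split it as $R=R_D+R_L$ into its diagonal and subdiagonal blocks.

\begin{lem}\label{lem:chol}
If $C$ is block-tridiagonal, then $LR=-DR_L$.
\end{lem}
\begin{proof}
For any $z$, the vector $\Pi_jRz-R\Pi_jz$ vanishes outside block $j$, where it equals $-(R_Lz)_j$.
Also $(\Omega R\Pi_jz)_j=(R^{-T}\Pi_jz)_j=0$.
Hence $(LRz)_j=(\Omega\Pi_jRz)_j=-\Omega_{j,j}(R_Lz)_j$.
\end{proof}

On lattices we also need a decay estimate.
It uses polynomial approximation in the manner of Demko, Moss and Smith \cite{DMS}.
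Distances between sites are taken in the maximum norm.

\begin{lem}\label{lem:decay}
Let $C$ be localized, with $\|C\|=1$ and $\kappa>1$, and let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
For every site $a$ and every vector $w$,
\[
\|\Omega_{a,a}^{-1/2}(\Omega w)_a\|^2\le5\kappa\sum_{a'}\theta^{|a-a'|}\|w_{a'}\|^2.
\]
\end{lem}
\begin{proof}
Let $\xi\in\mathbb R^q$ be a unit vector.
Let $e$ equal $\Omega_{a,a}^{-1/2}\xi$ in block $a$ and zero elsewhere, and put $f=\Omega e$.
Then $\|f\|^2\le\kappa\,e^T\Omega e=\kappa$.

For $t\ge1$, the rescaled Chebyshev polynomial $p$ of degree $t$ satisfies $p(0)=1$ and $|p|\le2\theta^t$ on $[1/\kappa,1]$.
The vector $f-p(C)f$ is a polynomial of degree $t-1$ in $C$ applied to $e$, so it vanishes at distance $t$ or more from $a$.
Thus $\sum_{|a-a'|\ge t}\|f_{a'}\|^2\le\|p(C)f\|^2\le4\kappa\theta^{2t}$.
Summation by parts gives
\[
\sum_{a'}\theta^{-|a-a'|}\|f_{a'}\|^2
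\le\kappa+4\kappa\sum_{t\ge1}(\theta^{-t}-\theta^{1-t})\theta^{2t}=\kappa(1+4\theta)\le5\kappa.
\]
Apply the Cauchy--Schwarz inequality to $f^Tw=\xi^T\Omega_{a,a}^{-1/2}(\Omega w)_a$, and maximize over $\xi$.
\end{proof}

The last lemma produces an eigenvalue of $G$ near the unit circle.
Its use of the Schur form follows Kahan \cite{Kahan}.

\begin{lem}\label{lem:slow}
Let $E=C^{1/2}DC^{1/2}$ and $N=C^{1/2}(L-U)C^{1/2}$.
If $\|N\|>\|E\|_F$, then
\[
1-\rho(G)^2\le\frac{4\|E\|}{(\|N\|-\|E\|_F)^2}.
\]
\end{lem}
\begin{proof}
Put $M=E+N$.
Then $M+I=2C^{1/2}(D+L)C^{1/2}$ and $M-I=-2C^{1/2}UC^{1/2}$, so $\Gh=(M+I)^{-1}(M-I)$.
In a suitable unitary basis, $M=\Lambda+T$ with $\Lambda$ diagonal and $T$ strictly upper triangular.
Taking Hermitian and skew-Hermitian parts in this basis, we find
\[
E=\operatorname{Re}\Lambda+\tfrac12(T+T^*),\qquad N=i\operatorname{Im}\Lambda+\tfrac12(T-T^*).
\]
Since $\|T-T^*\|_F=\|T+T^*\|_F\le2\|E\|_F$, some eigenvalue $w$ of $M$ has $|\operatorname{Im}w|\ge\|N\|-\|E\|_F$.
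Moreover $0<\operatorname{Re}w\le\|E\|$.
The corresponding eigenvalue $\zeta=(w-1)/(w+1)$ of $G$ satisfies $1-|\zeta|^2=4\operatorname{Re}w/|w+1|^2$, and the claim follows.
\end{proof}

\subsection{Proofs of the Gaussian theorems}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For claim a), fix $j<m$ and let $\omega$ collect all blocks other than $x_j$ and $x_{j+1}$.
Inverting the corresponding $2\times2$ block submatrix of $\Omega$ gives
\begin{align*}
\Cov(x_j|\omega)&=\Omega_{j,j}^{-1/2}(I-\Gamma_j\Gamma_j^T)^{-1}\Omega_{j,j}^{-1/2},\\
\Cov(x_{j+1}|\omega)&=\Omega_{j+1,j+1}^{-1/2}(I-\Gamma_j^T\Gamma_j)^{-1}\Omega_{j+1,j+1}^{-1/2}.
\end{align*}
We compute the same matrices from $x=\bfm+Rz$, with $z$ standard normal.
Because $R$ is block-bidiagonal, $\omega$ determines $z_1,\dots,z_{j-1}$ and is independent of $z_j$.
Given $\omega$, knowing $x_j$ is equivalent to knowing $z_j$.
Also $\Cov(x_{j+1},z_j)=R_{j+1,j}$ and $\Cov(x_{j+1}|\omega,x_j)=\Omega_{j+1,j+1}^{-1}$. Hence
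\begin{equation}\label{eq:condcov}
\Cov(x_j|\omega)=R_{j,j}R_{j,j}^T,\qquad
\Cov(x_{j+1}|\omega)=\Omega_{j+1,j+1}^{-1}+R_{j+1,j}R_{j+1,j}^T.
\end{equation}

Put $B_j=\Omega_{j+1,j+1}^{1/2}R_{j+1,j}$.
The second identity in \eqref{eq:condcov} yields $I+B_jB_j^T=(I-\Gamma_j^T\Gamma_j)^{-1}$.
So the squared singular values of $B_j$ are $\gamma^2/(1-\gamma^2)$, where $\gamma$ runs over the singular values of $\Gamma_j$.
By Lemma~\ref{lem:chol}, $D^{-1/2}LR=-D^{1/2}R_L$.
This matrix has the blocks $-B_j$ on its subdiagonal and is zero elsewhere.
Lemma~\ref{lem:xz} now gives the singular values of $\Gh$.

Lemma~\ref{lem:chol} also gives $(D+L)R=DR_D$, and therefore
\[
R^{-1}GR=I-(DR_D)^{-1}R^{-T}.
\]
This matrix is block upper triangular, with diagonal blocks $I-(R_{j,j}^T\Omega_{j,j}R_{j,j})^{-1}$.
For $j<m$, the first identity in \eqref{eq:condcov} shows that this block has the eigenvalues of $\Gamma_j\Gamma_j^T$.
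For $j=m$ it vanishes, since $R_{m,m}R_{m,m}^T=\Omega_{m,m}^{-1}$.
Thus $\rho(G)=\beta$, and the bounds on $\|\Gh^k\|$ follow from $\rho(G)^k\le\|\Gh^k\|\le\|\Gh\|^k$.

For claim b), put $\rho_0=(\kappa-1)/(\kappa+1)$.
If $C$ is block-tridiagonal, it remains to show $\gamma:=\|\Gamma_j\|\le\rho_0$, which is Wielandt's inequality.
Choose $u$ and $v$ supported on blocks $j$ and $j+1$, respectively, with $u^T\Omega u=v^T\Omega v=1$ and $u^T\Omega v=\gamma$.
Since $\|u+v\|=\|u-v\|$, we have $2+2\gamma\le\kappa(2-2\gamma)$, as required.

If $\Omega$ is block-tridiagonal, we use a factorization suggested by Ando's theorem on the numerical radius \cite{Ando}.
Changing the sign of every other block shows that $D-L-U$ has the same spectrum as $\Omega$.
Hence $D-L-U\preceq\kappa\Omega$, that is, $\rho_0D+L+U\succeq0$.
For $\rho\in(\rho_0,1)$, Cholesky factorization in reverse order gives
\[
\rho D+L+U=(F_D+F_L)^T(F_D+F_L),
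\]
with $F_D$ block-diagonal and $F_L$ supported on the first block subdiagonal.
Comparing blocks, $F_D^TF_D+F_L^TF_L=\rho D$ and $F_D^TF_L=L$.
Consequently
\begin{align*}
v^T\Omega v&=\rho^{-1}\big(\|F_Dv\|^2+\|F_Lv\|^2\big)+2(F_Dv)^TF_Lv\ge(\rho^{-1}-\rho)\|F_Lv\|^2,\\
\|D^{-1/2}Lv\|^2&\le\|F_DD^{-1/2}\|^2\|F_Lv\|^2\le\rho\|F_Lv\|^2.
\end{align*}
By Lemma~\ref{lem:xz}, $\tau-1\le\rho^2/(1-\rho^2)$, so $\beta\le\rho^2$. Now let $\rho\downarrow\rho_0$.

Finally, let $C$ be the identity except for $C_{1,2}=C_{2,1}=\rho_0I$.
Both $C$ and $\Omega$ are block-tridiagonal, the condition number is $\kappa$, and $\Gamma_1=-\rho_0I$.
By a), equality holds in \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
For claim a), we may assume that $\|C\|=1$ and $\kappa>1$.
Layer $s$ is the set of sites with first coordinate $s$.
With layers as blocks, $C$ is tridiagonal and $R$ is bidiagonal.
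Given $z$, let $z^s$ be its part in layer $s$, extended by zero.
Write $Rz^s=u^s+v^{s+1}$, where $u^s$ and $v^s$ are supported in layer $s$, and $v^s=0$ for the first layer.
For a site $a$ in layer $s$,
\[
\Pi_aRz=R\sum_{s'<s}z^{s'}+w^a,\qquad w^a=\Pi_au^s-(I-\Pi_a)v^s.
\]
Since $\Omega R$ is upper triangular, it follows that $(LRz)_a=(\Omega w^a)_a$.
The vector $w^a$ is supported in layer $s$, and $\|w^a_{a'}\|^2\le\|u^s_{a'}\|^2+\|v^s_{a'}\|^2$.
Put $S=\sum_{a\in\Z^{d-1}}\theta^{|a|}$. Lemma~\ref{lem:decay} gives
\[
\|D^{-1/2}LRz\|^2\le5\kappa S\sum_s\big(\|u^s\|^2+\|v^s\|^2\big)
=5\kappa S\sum_s\|Rz^s\|^2\le5\kappa S\|z\|^2.
\]
For $d=2$ we have $S=(1+\theta)/(1-\theta)=\sqrt\kappa$.
For $d=3$ we have $S=1+8\theta/(1-\theta)^2=2\kappa-1$.
Claim a) follows from Lemma~\ref{lem:xz}.

For claim b), take the box $\{1,2\}\times\{1,\dots,\ell\}^{d-1}$ with $\ell$ even, so that $n=2\ell^{d-1}$.
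Let $\Delta\succeq0$ be its nearest-neighbor graph Laplacian, and set
\[
C=\Delta+\lambda^{-1}I,\qquad\lambda=(\kappa-1)/10\ge1.
\]
The eigenvalues of $\Delta$ are $e+\sum_{i=1}^{d-1}4\sin^2(\pi k_i/(2\ell))$, where $e\in\{0,2\}$ and $0\le k_i<\ell$.
They are at most $10$, so $C$ has condition number at most $\kappa$.
The orthonormal eigenvectors are products of cosines, and their squared entries are at most $4/n$.

Separate the constant eigenvector by writing $\Omega=(\lambda/n)\mathbf1\mathbf1^T+B$, with $B\succeq0$.
Since $\sin(\pi k_i/(2\ell))\ge k_i/\ell$, there is an absolute constant $c_0$ such that
\[
\tr B\le\frac{\ell^{d-1}}2+\frac{\ell^2}4\sum_{k\ne0}\frac1{\|k\|^2}\le
\begin{cases}c_0\ell^2,&d=2,\\ c_0\ell^2\log\ell,&d=3.\end{cases}
\]
Let $\ell$ be the largest even number for which the right side is at most $\lambda/16$.
Then $n$ is of order $\sqrt\kappa$ for $d=2$ and of order $\kappa/\log\kappa$ for $d=3$.
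Moreover $\|D\|\le(\lambda+4\tr B)/n\le5\lambda/(4n)$ and $\|C\|\le11$.
In the notation of Lemma~\ref{lem:slow},
\[
\|E\|\le14\lambda/n,\qquad\|E\|_F\le14\lambda/\sqrt n.
\]

Number the sites $1,\dots,n$ in the scan order, and divide them into four consecutive quarters.
Let $u$ take the values $1,1,-1,-1$ on these quarters, and let $v$ take the values $1,-1,-1,1$.
Both vectors change sign when the two layers are exchanged, so they lie in the span of the eigenvectors with $e=2$.
Hence $u^T\Omega u\le n/2$ and $v^T\Omega v\le n/2$.
Summing over pairs of quarters gives $\sum_{i,j}\operatorname{sign}(i-j)u_iv_j=n^2/4$.
The entries of $L-U$ are $\operatorname{sign}(i-j)\Omega_{i,j}$, and $\|B\|_F\le\tr B$, so
\[
u^T(L-U)v\ge\frac{\lambda n}4-n\|B\|_F\ge\frac{3\lambda n}{16}.
\]
Testing $N$ on $\Omega^{1/2}u$ and $\Omega^{1/2}v$ yields $\|N\|\ge3\lambda/8$.
For large $\kappa$ we thus have $\|N\|-\|E\|_F\ge\lambda/4$, and Lemma~\ref{lem:slow} gives $1-\rho(G)^2\le896/(\lambda n)$.
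Since $\beta\ge\rho(G)^2$, claim b) follows.
\end{proof}

We also verify the bound quoted in Section~\ref{sec:disc} for a localized precision matrix.
In that case $(Lv)_a=(\Omega w)_a$, where $w$ is the restriction of $v$ to the neighbors that precede $a$.
By the Cauchy--Schwarz inequality, $\|\Omega_{a,a}^{-1/2}(\Omega w)_a\|^2\le w^T\Omega w$.
Summing over $a$ gives $\|D^{-1/2}Lv\|^2\le3^d\|\Omega\|\|v\|^2\le3^d\kappa\,v^T\Omega v$, and Lemma~\ref{lem:xz} applies.

\section{Convergence rates in relative entropy}

\subsection{Notation and the one-dependent case}
All distributions below have finite relative entropy with respect to $\pi$.
For a set $S$ of blocks, let $\mu_S$ be the marginal of $\mu$ on $S$, and put
\[
h(\mu)=\KL(\mu|\pi),\qquad h_S(\mu)=\KL(\mu_S|\pi_S),\qquad\cE_S(\mu)=h(\mu)-h_{S^c}(\mu).
\]
By the chain rule, $h_{S\cup O}(\mu)-h_O(\mu)$ is the relative entropy between the laws of $x_S$ given $x_O$ under $\mu$ and $\pi$, averaged over $\mu_O$.
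We write $[i,j]$ for an interval of block indices.
The next proof reveals the blocks one at a time, as in the martingale method \cite{LY}, and does so in the order of the sweep.

\begin{proof}[Proof of Theorem~\ref{thm:onedep}]
Let $\mu_j=\mu P_1\cdots P_j$ and $a_j=h(\mu_j)$.
Fix $j<m$ and let $O=\{j,j+1\}^c$.
A Gibbs update keeps the marginal of the other blocks and makes the conditional law of its own block exact. Therefore
\[
h_{O\cup\{j+1\}}(\mu_j)=a_j,\qquad h_{O\cup\{j\}}(\mu_j)=a_{j+1}.
\]
Put $u_j=a_{j+1}-h_O(\mu_j)$.
Under $\mu_j$, the law of $x_j$ given $x_{j+1}$ and $x_O=\omega$ is $Q_j^\omega(x_{j+1},\cdot)$.
Apply \eqref{eq:pair} with $\nu$ equal to the $\mu_j$-law of $x_{j+1}$ given $\omega$, and average over $\omega$.
This gives $u_j\le\eta(a_j-h_O(\mu_j))$, that is,
\begin{equation}\label{eq:upper}
(1-\eta)u_j\le\eta(a_j-a_{j+1}).
\end{equation}

By one-dependence, the $\pi$-law of $x_j$ given $x_O$ equals its $\pi$-law given $x_{[1,j-1]}$.
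Convexity of $\KL$ in its first argument then lets us average out $x_{[j+2,m]}$, and we obtain
\begin{equation}\label{eq:lower}
u_j\ge h_{[1,j]}(\mu_j)-h_{[1,j-1]}(\mu_j)=h_{[1,j]}(\mu_m)-h_{[1,j-1]}(\mu_m).
\end{equation}
The equality holds because the later updates do not change $x_{[1,j]}$.
Summing \eqref{eq:lower} gives $\sum_{j<m}u_j\ge h_{[1,m-1]}(\mu_m)=a_m$.
Summing \eqref{eq:upper} now gives $(1-\eta)a_m\le\eta(a_1-a_m)$.
Hence $a_m\le\eta a_1\le\eta h(\mu)$, which is \eqref{eq:ent}.

Now let $\pi$ be Gaussian.
After affine changes of $x_j$ and $x_{j+1}$, both $\pi_j^\omega$ and $\pi_{j+1}^\omega$ are standard normal, and $Q_j^\omega$ acts by $y_i\mapsto\gamma_iy_i+(1-\gamma_i^2)^{1/2}\xi_i$.
Here $\xi$ is standard normal and the $\gamma_i\le\sqrt\beta$ are the singular values of $\Gamma_j$.
The case $\beta=0$ is trivial.
Otherwise, $Q_j^\omega$ is the composition of two kernels of the same form, with correlations $\sqrt\beta$ and $\gamma_i/\sqrt\beta$.
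By the Gaussian logarithmic Sobolev inequality \cite{Gross}, the Ornstein--Uhlenbeck kernel with correlation $\sqrt\beta$ contracts relative entropy with respect to $\cN(0,I)$ by the factor $\beta$.
The second kernel does not increase it.
So \eqref{eq:pair} holds with $\eta=\beta$.

Finally, if $\mu=\cN(\bfm+e,C)$, then $\mu P=\cN(\bfm+Ge,C)$.
The ratio of relative entropies is $(Ge)^T\Omega(Ge)/e^T\Omega e$, whose maximum over $e$ is $\beta$.
\end{proof}

\subsection{Localized posteriors on intervals}
We now work under the assumptions of Theorem~\ref{thm:mwg}, and set $\delta=e^{-(r+1)b}$.
Let $P_j^0$ be the Gibbs update for the prior.
At most $r+1$ misfits involve $x_j$.
Hence, for either sampler,
\begin{equation}\label{eq:minor}
P_j(x,\cdot)\ge\delta P_j^0(x,\cdot).
\end{equation}

For an interval $W=[s,t]$, put $P_W=P_s\cdots P_t$.
Let $\pi^\omega$ and $p_0^\omega$ be the laws of $x_W$ given $x_{W^c}=\omega$.
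The Gaussian $p_0^\omega$ again has block-tridiagonal covariance.
Indeed, the two sides of $W$ are uncorrelated under $p_0$, so the Schur complement differs from $C_{W,W}$ only in its first and last diagonal blocks.
Its precision matrix is $\Omega_{W,W}$, so its matrices $\Gamma_j$ are among those of $p_0$.
By Theorems~\ref{thm:exact} and~\ref{thm:onedep}, $P_W^0$ contracts relative entropy with respect to $p_0^\omega$ by the factor $\beta$.
This is also true, trivially, if $W$ is a single block.

For real $w\ge1$, let $T(w)$ be the smallest constant such that
\[
\cE_W(\mu)\le T(w)\big(h(\mu)-h(\mu P_W)\big)
\]
for all $\mu$ and all intervals $W$ of at most $w$ blocks.
A perturbation argument in the style of Holley and Stroock \cite{HS} handles short intervals.

\begin{lem}\label{lem:base}
$T(w)\le\delta^{-3w}\tau$.
\end{lem}
\begin{proof}
Let $\phi(u,v)=u\log(u/v)-u+v\ge0$.
Consider a distribution $p$, a kernel $Q$ that preserves $p$, and a function $f\ge0$ of finite entropy.
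Let $Q^*f$ be the density of $(fp)Q$ with respect to $p$. Then
\begin{align*}
\Ent_pf&=\inf_{v>0}\int\phi(f,v)\,dp,\\
\Loss_{p,Q}f:=\Ent_pf-\Ent_pQ^*f&=\inf_{g\ge0}\iint\phi(f(x),g(y))\,p(dx)Q(x,dy).
\end{align*}
The second formula is the first one applied conditionally on $y$, and its minimizer is $g=Q^*f$.

Fix $W$ and $\omega$.
At most $w+r\le w(r+1)$ misfits involve $x_W$, so $\delta^w\le d\pi^\omega/dp_0^\omega\le\delta^{-w}$.
By \eqref{eq:minor}, $P_W\ge\delta^wP_W^0$.
Since $\phi\ge0$, the two formulas give
\[
\Loss_{\pi^\omega,P_W}f\ge\delta^{2w}\Loss_{p_0^\omega,P_W^0}f
\ge\delta^{2w}(1-\beta)\Ent_{p_0^\omega}f\ge\delta^{3w}(1-\beta)\Ent_{\pi^\omega}f.
\]
Take $f=d\mu^\omega/d\pi^\omega$, and average over $\omega\sim\mu_{W^c}$.
\end{proof}

For integers $g\ge r+2$, define $\varepsilon(g)=\delta^{-2}(1-\delta)^{\lfloor(g-1)/(r+1)\rfloor}$.
In the next two lemmas, $W=[s,t]$, $s<i\le j<t$ and $g=j-i+1\ge r+2$.

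\begin{lem}\label{lem:mix}
Let $u=x_{[s,i-1]}$ and $v=x_{[j+1,t]}$.
For every $\omega$, the law of $(u,v)$ under $\pi^\omega$ has a density $\psi$ with respect to the product of its marginals, and $|\psi-1|\le\varepsilon(g)$.
\end{lem}
\begin{proof}
Write $x_W=\bfm^\omega+R'z$, where $\bfm^\omega$ is the mean of $p_0^\omega$ and $R'$ is the block-bidiagonal Cholesky factor of its covariance.
The blocks $z_s,\dots,z_t$ are independent under $p_0^\omega$.
Each $H_l$ depends only on those with indices in $[l-1,l+r]$.

Let $N=\lfloor(g-1)/(r+1)\rfloor$.
Divide $z_i,\dots,z_{j-1}$ into consecutive cells $\zeta_1,\dots,\zeta_N$, each of at least $r+1$ blocks.
Put $\zeta_0=z_{[s,i-1]}$ and $\zeta_{N+1}=z_{[j,t]}$.
Then $u$ is a function of $\zeta_0$, and $v$ is a function of $\zeta_{N+1}$.
Each misfit involves at most two cells, which are adjacent, and at most $r+1$ misfits straddle a given boundary between cells.
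Under $\pi^\omega$, the law of the cells is therefore proportional to a product measure times $\prod_{k=0}^N f_k(\zeta_k,\zeta_{k+1})$, where $\delta\le f_k\le1$.

It follows that the cells form a Markov chain with kernels $Q_k(\zeta,d\zeta')\propto f_k(\zeta,\zeta')M_k(d\zeta')$, for some probability measures $M_k$. In particular,
\[
\delta M_k\le Q_k(\zeta,\cdot)\le\delta^{-1}M_k.
\]
By the lower bound, the law of $\zeta_N$ given $\zeta_0$ is within $(1-\delta)^N$ of the law of $\zeta_N$ in total variation.
By both bounds, the density of $Q_N(\zeta,\cdot)$ with respect to the law of $\zeta_{N+1}$ lies in $[0,\delta^{-2}]$.
Integrating this density in $\zeta$ against the two laws of $\zeta_N$ proves the claim for the pair $(\zeta_0,\zeta_{N+1})$.
The claim passes to $(u,v)$ by conditional expectation.
\end{proof}

The following is a version of the quasi-factorization lemma of \cite{Cesi,DPP}.

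\begin{lem}\label{lem:quasi}
Let $A=[s,j]$ and $B=[i,t]$.
If $\varepsilon=\varepsilon(g)\le1/4$, then for every $\nu$,
\[
(1-2\varepsilon)\cE_W(\nu)\le\cE_A(\nu)+\cE_B(\nu).
\]
\end{lem}
\begin{proof}
It suffices to argue conditionally on $\omega$, which we drop from the notation.
Let $e$, $e_u$, $e_v$ and $e_{uv}\le e$ be the relative entropies of $x_W$, $u$, $v$ and $(u,v)$.
The claim is then $e_u+e_v\le(1+2\varepsilon)e$.
The variational inequality for relative entropy gives
\[
e_u+e_v-e_{uv}=\int\log\psi\,d\nu_{uv}-\KL(\nu_{uv}|\nu_u\otimes\nu_v)
\le\log\int\psi\,d\nu_u\,d\nu_v\le\int(\psi-1)\,d\nu_u\,d\nu_v.
\]
The function $\psi-1$ integrates to zero against $\pi_u$ and against $\pi_v$.
So the last integral equals $\int(\psi-1)\,d(\nu_u-\pi_u)\,d(\nu_v-\pi_v)$.
By Lemma~\ref{lem:mix} and Pinsker's inequality, this is at most $2\varepsilon\sqrt{e_ue_v}\le\varepsilon(e_u+e_v)$.
Hence $e_u+e_v\le e/(1-\varepsilon)\le(1+2\varepsilon)e$.
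\end{proof}

\subsection{Proof of the theorem for nonlinear problems}
\begin{proof}[Proof of Theorem~\ref{thm:mwg}]
Let $g=g(w)=\lfloor\sqrt w/2\rfloor$.
Choose $w_0$, depending only on $b$ and $r$, such that $g\ge r+2$ and $\varepsilon(g)\le1/4$ for all $w\ge w_0$.
We claim that
\begin{equation}\label{eq:rec}
T(3w/2)\le\frac{1+1/g}{1-2\varepsilon(g)}\,T(w),\qquad w\ge w_0.
\end{equation}

Only intervals of more than $w$ blocks need to be considered.
Shift the indices so that $W=[1,t]$, with $w<t\le3w/2$.
Put $\mu_0=\mu$ and $\mu_l=\mu_{l-1}P_l$.
Let $\ell_l=h(\mu_{l-1})-h(\mu_l)\ge0$ be the entropy lost in update $l$, and let $\ell(S)=\sum_{l\in S}\ell_l$.
An update in $S$ does not change the marginal on $S^c$, so
\begin{equation}\label{eq:drop}
\cE_S(\mu_{l-1})-\cE_S(\mu_l)=\ell_l\qquad\text{for }l\in S.
\end{equation}

There are at least $w/2-2\ge g^2$ integers between $w/2+1$ and $w$.
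They contain $g$ disjoint intervals of $g$ blocks each, and one of these, say $[i,j]$, satisfies $\ell([i,j])\le\ell(W)/g$.
Both $A=[1,j]$ and $B=[i,t]$ have at most $w$ blocks.
We apply Lemma~\ref{lem:quasi} to $\nu=\mu_{i-1}$, the distribution at the moment when the sweep enters $B$.
Using \eqref{eq:drop} for $S=W$ and for $S=A$, we obtain
\begin{align*}
(1-2\varepsilon(g))\,\cE_W(\mu)
&\le(1-2\varepsilon(g))\,\cE_W(\nu)+\ell([1,i-1])\\
&\le\cE_A(\nu)+\ell([1,i-1])+\cE_B(\nu)\\
&=\cE_A(\mu)+\cE_B(\nu)\\
&\le T(w)\big(\ell(A)+\ell(B)\big)\le T(w)(1+1/g)\,\ell(W).
\end{align*}
The last line uses $\mu P_A=\mu_j$ and $\nu P_B=\mu_t$.
This proves \eqref{eq:rec}.

Along the sequence $w_k=(3/2)^kw_0$, both $\sum_k1/g(w_k)$ and $\sum_k\varepsilon(g(w_k))$ converge.
The product of the factors in \eqref{eq:rec} is therefore finite, and it depends only on $b$ and $r$.
Together with Lemma~\ref{lem:base} at $w_0$, this gives $T(m)\le\tau/c$ for some $c=c(b,r)>0$.
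For $W=[1,m]$ we have $\cE_W=h$, so $h(\mu P)\le(1-c/\tau)h(\mu)$.
Finally, $dp_0/d\pi\le e^{mb}$ gives $h(p_0)\le mb$, and Pinsker's inequality yields the total variation bound.
\end{proof}

\end{document}
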